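\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\ip}[2]{\left\langle #1,#2 \right\rangle}
\newcommand{\Hc}{\mathcal{H}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\pol}{pol}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\title{Order and Stability Guarantees Along the Regularization Path of Hankel Nuclear Norm Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The nuclear norm of a finite Hankel matrix is a standard convex substitute for the order of a linear system. We show that minimizing it under an $H_2$ error constraint controls the exact order, for arbitrary data. If $s$ is the slope of the optimal cost along the regularization path, the order is at most $s^2$, provided that the dimensions of the matrix exceed an absolute multiple of $s^2$. The constant one is optimal, and the result holds for any number of inputs and outputs. The slope also keeps the poles away from the unit circle, and the reduced model is stable when the data have decayed. For scalar systems and every matrix size $p$, the worst-case order at error $\lambda$ is $\min\{p,\norm{\Hc(g_o)}_*^2/\lambda^2\}$, up to absolute constants. We also bound the order in terms of any stable model that fits the data.
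\end{abstract}

\section{Introduction}

The order of a linear system is the rank of its Hankel operator. Model order reduction, system identification and spectral estimation therefore lead to rank minimization over Hankel matrices. Since the work of Fazel, Hindi and Boyd \cite{FHB}, it has been common to replace the rank by the nuclear norm $\norm{\cdot}_*$, which gives a convex problem.

Let $g=(g_0,\ldots,g_{n-1})$ be a sequence of real $d\times d'$ matrices, with $\norm{g}_2^2=\sum_k\norm{g_k}_F^2$. Its block Hankel matrix is
\[
\Hc(g):=(g_{i+j})_{0\le i<p,\ 0\le j<q},\qquad n=p+q-1,
\]
and after a transposition we may assume $p\le q$. For a given impulse response $g_o$ and $0<\lambda<\norm{g_o}_2$, consider the $H_2$ model reduction problem
\begin{equation}\label{problem}
\begin{aligned}
&\underset{g}{\text{minimize}} && \norm{\Hc(g)}_*\\
&\text{subject to} && \norm{g-g_o}_2\le\lambda .
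\end{aligned}
\end{equation}
We denote the solution by $g_\lambda$ and the optimal cost by $J(\lambda)$.

Blomberg, Rojas and Wahlberg \cite{BRW14,BRW15} approximate the path $\lambda\mapsto g_\lambda$ from finitely many solutions, with error bounds for the cost and for the singular values. Their purpose is to select a model order. An error bound cannot show that a singular value is zero, however, and they point out in \cite{BRW14} that it is not understood when the heuristic works. Two basic questions are thus whether $g_\lambda$ has low order at all, and whether it describes a stable system.

The guarantees that we know of concern the recovery of a system that is assumed to have low order. They cover random measurements \cite{RFP,ChenChi,SOF} and particular completion problems \cite{DP,UC}, and they do not bound the rank of the solution for general data. For the infinite Hankel operator, the nuclear norm is equivalent to an atomic norm \cite{Shah}, but equivalence of norms does not control the rank of a minimizer. There are also reasons for doubt. The finite Hankel nuclear norm is invariant under time reversal, so by itself it does not favor stable systems \cite{Pillonetto}. In experiments it can perform much worse than balanced truncation \cite{GRG}.

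This paper answers both questions in terms of the slope $s=-J'(\lambda)$. We prove that there is an absolute constant $c>0$ such that, whenever $s^2\le cp$, the solution is exactly the sum of a stable impulse response and a time-reversed stable impulse response. The poles $a_j$ of these two systems satisfy
\begin{equation}\label{headline}
\rank\Hc(g_\lambda)\ \le\ \sum_j\frac{1}{1-|a_j|^2}\ \le\ J'(\lambda)^2 .
\end{equation}
No low-order structure, randomness or incoherence is assumed of $g_o$. From (\ref{headline}) we obtain the worst-case order of the heuristic, a comparison with every stable model that fits the data, and a condition under which the time-reversed part vanishes.

For unstructured matrices, the bound of the rank by the squared slope is immediate, because a subgradient at a matrix of rank $r$ has $r$ singular values equal to one. In (\ref{problem}) the subgradient is summed along anti-diagonals, and the sums could cancel. We first exclude this for the infinite Hankel operator, by a positivity identity. The resulting inequality is false for general finite matrices (Section~\ref{sec:finite}). Nor does it pass to large matrices by approximation, since an arbitrarily small truncation error could make the solution full rank. The main step is a continuation argument that removes this error completely.

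\section{Rank bounds for the solution of (\ref{problem})}

In this section we bound the rank of a Hankel matrix by the length of any subgradient at that matrix. The letter $C$ denotes absolute constants, which may change between occurrences, and $\norm{\cdot}$ is the spectral norm.

\subsection{Subgradients and the slope of the path}

Write $N(g):=\norm{\Hc(g)}_*$. The adjoint of $\Hc$ is given by $\Hc^*(M)_k=\sum_{i+j=k}M_{ij}$, so that
\begin{equation}\label{adj}
\norm{\Hc^*(M)}_2\le\sqrt p\,\norm{M}_F .
\end{equation}
For a matrix with compact singular value decomposition $H=U\Sigma V^T$, let $\pol H:=UV^T$. The subdifferential of $N$ is (see e.g. \cite{RFP})
\begin{equation}\label{subdiff}
\partial N(g)=\left\{\Hc^*(\pol\Hc(g)+W):\ \Hc(g)^TW=0,\ W\Hc(g)^T=0,\ \norm{W}\le1\right\}.
\end{equation}
It does not change when $g$ is multiplied by a positive number. We will also use the monotonicity of subdifferentials in the following form. If $y$ and $y'$ are subgradients of a convex function at $g$ and $g'$, then
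\begin{equation}\label{mono}
\norm{g-g'}_2^2+\norm{y-y'}_2^2\le\norm{(g+y)-(g'+y')}_2^2 .
\end{equation}

A subgradient parallel to the residual is exhibited in \cite[Lemma~2.3]{BRW15}. Its length is the slope of the path:

\begin{lemma}\label{lem:slope}
The solution $g_\lambda$ is unique, and $\norm{g_o-g_\lambda}_2=\lambda$. The function $J$ is convex and differentiable, $s(\lambda):=-J'(\lambda)\ge1$, and
\begin{equation}\label{ylambda}
y_\lambda:=\frac{s(\lambda)}{\lambda}(g_o-g_\lambda)\in\partial N(g_\lambda),
\qquad
s(\lambda)=\frac{\lambda J(\lambda)}{\ip{g_o-g_\lambda}{g_\lambda}} .
\end{equation}
\end{lemma}
\begin{proof}
A minimizer is nonzero, and it lies on the sphere because it could otherwise be scaled down. The minimizers form a convex set, so there is only one. By convex duality, $J$ is convex and $-\partial J(\lambda)$ is the nonempty set of multipliers $s\ge0$ with $s(g_o-g_\lambda)/\lambda\in\partial N(g_\lambda)$. Every $y\in\partial N(g)$ satisfies $\ip{y}{g}=N(g)\ge\norm{g}_2$. This determines $s$, and it shows that $\norm{y}_2\ge1$ when $g\ne0$.
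\end{proof}

\subsection{Bound for the Hankel operator}

For a square summable sequence $x=(x_k)_{k\ge0}$ of $d\times d'$ matrices, let
\[
\Gamma(x):=(x_{i+j})_{i,j\ge0},\qquad N_\infty(x):=\norm{\Gamma(x)}_*\in[0,\infty].
\]
The function $N_\infty$ is convex and lower semicontinuous on $\ell^2$, being the supremum of the nuclear norms of the finite sections. We write $\Gamma^*$ for summation along anti-diagonals and $S$ for the forward block shift, so that $S^T\Gamma(x)=\Gamma(x)S$.

We call $x\in\ell^2$ a \emph{stable system} if $r(x):=\rank\Gamma(x)$ is finite. Let $\Gamma(x)=U\Sigma V^T$ be a compact singular value decomposition. Then $S^TU=UA_U$ and $S^TV=VA_V$, where $A_U$ and $A_V$ are contractions whose powers tend to zero. The matrix
\begin{equation}\label{bal}
A_b:=\Sigma^{-1/2}A_U\Sigma^{1/2}=\Sigma^{1/2}A_V^T\Sigma^{-1/2}
\end{equation}
is the state matrix of a balanced realization. Its eigenvalues $a_1,\ldots,a_{r(x)}$, including those at zero, are the poles of $x$. Define
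\begin{equation}\label{K}
\kappa(x):=\sum_j\frac{2|a_j|^2}{1-|a_j|^2},\qquad
K(x):=r(x)+\kappa(x),\qquad
K_b(x):=r(x)+2\sum_{m\ge1}\norm{A_b^m}_F^2 ,
\end{equation}
and let $f(x):=\Gamma^*(UV^T)$.

\begin{lemma}\label{lem:op}
(i) For every stable system, $\norm{f(x)}_2^2=K_b(x)\ge K(x)$. Moreover, $\Gamma(f(x))=UM+M'V^T$ for some bounded $M$ and $M'$.

(ii) If $x,\xi\in\ell^2$ and $\xi\in\partial N_\infty(x)$, then $x$ is a stable system and
\[
\xi=f(x)+\Gamma^*(W),\qquad U^TW=0,\quad WV=0,\quad\norm{W}\le1 .
\]
The two terms are orthogonal. In particular, $K(x)\le\norm{\xi}_2^2$.
\end{lemma}
\begin{proof}
See Section~\ref{app:op}.
\end{proof}

\begin{remark}
The proof shows that the $H_2$ gradients of the Hankel singular values have nonnegative inner products. The corresponding symplectic geometry, in which these singular values Poisson commute, is due to G\'erard and Grellier \cite{GG}. Sums similar to $K_b$ occur as $L^2$ sensitivity measures of realizations \cite{YM}.
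\end{remark}

The number $K(x)$ also limits how far the singular vectors extend in time:

\begin{lemma}\label{lem:decay}
Let $x\ne0$ be a stable system, let $\alpha=\max_j|a_j|$, and let $m\ge8K(x)$ be an integer. Then $A=A_U$ and $A=A_V$ satisfy
\[
\norm{A^m}\le\alpha^{m/4},\qquad\norm{A^m}_F\le\frac{4\kappa(x)}{m}.
\]
Consequently, $\norm{(S^T)^mx}_2\le\min\{\alpha^{m/4},4\kappa(x)/m\}\norm{x}_2$.
\end{lemma}
\begin{proof}
See Section~\ref{app:decay}.
\end{proof}

\subsection{Bound for the Hankel matrix}

A finite sequence has two ends, and we attach one infinite sequence to each. For a \emph{pair} $x=(x^+,x^-)\in\ell^2\times\ell^2$, let
\[
(\Phi x)_k:=x^+_k+x^-_{n-1-k},\qquad0\le k<n .
\]
We extend $N_\infty$, $r$, $\kappa$, $K$ and $\norm{\cdot}_2^2$ to pairs by addition, and $f$ componentwise. Let $Q$ be the projection that keeps $x_k^+$ for $k<\lceil n/2\rceil$ and $x_k^-$ for $k<\lfloor n/2\rfloor$. Then $\Phi$ maps the range of $Q$ isometrically onto the sequences of length $n$, and we denote the inverse map by $\Psi$. Since $\norm{\Phi}\le\sqrt2$,
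\begin{equation}\label{iso}
\bigl|\,\norm{\Phi x}_2-\norm{x}_2\bigr|\le3\norm{x-Qx}_2 .
\end{equation}

Fix $c_0:=10^{-4}$ and $L:=\lfloor p/8\rfloor$. Suppose that $x\neq0$ is a pair of stable systems with $K(x)\le c_0p$. Then $L\ge p/16\ge8K(x)$ and
\begin{equation}\label{tau}
\tau:=4\kappa(x)/L\le1/100 .
\end{equation}
Lemma~\ref{lem:decay} and (\ref{iso}) give
\begin{equation}\label{tail}
\norm{x-Qx}_2\le\tau\norm{x}_2,\qquad\norm{x}_2\le2\norm{\Phi x}_2 .
\end{equation}

The next two lemmas compare the finite and the infinite subgradients. It is essential that their error terms do not depend on the Hankel singular values of $x$.

\begin{lemma}\label{lem:trunc}
Let $x$ be a pair of stable systems with $K(x)\le c_0p$, and write $f=f(x)$ and $\kappa=\kappa(x)$. Then
\begin{enumerate}
\item[(i)] $\rank\Hc(\Phi x)=r(x)$;
\item[(ii)] $\norm{\Hc^*(\pol\Hc(\Phi x))-\Phi f}_2+\norm{f-Qf}_2\le C\kappa/\sqrt p$;
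\item[(iii)] every $y\in\partial N(\Phi x)$ satisfies $\norm{y}_2\ge\sqrt{K(x)}-C\kappa/\sqrt p$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Section~\ref{app:trunc}.
\end{proof}

\begin{lemma}\label{lem:glue}
Let $x$ be a pair and $\xi\in\partial N_\infty(x)$, with $\norm{\xi}_2\le b$ and $1\le b^2\le c_0p$. Then there is a $y\in\partial N(\Phi x)$ such that
\[
\norm{y-\Phi\xi}_2\le C\left(\frac{b^2}{\sqrt p}+\norm{\xi-Q\xi}_2\right).
\]
\end{lemma}
\begin{proof}
See Section~\ref{app:glue}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ with the following property. Let $y\in\partial N(g)$ and $\norm{y}_2^2\le cp$. Then $g=\Phi x$ for a pair $x$ of stable systems with $r(x)=\rank\Hc(g)$, and the poles $a_j$ of the pair satisfy
\begin{equation}\label{main}
\rank\Hc(g)\le\sum_j\frac1{1-|a_j|^2}\le\norm{y}_2^2 .
\end{equation}
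For every $y\in\partial N(g)$, without restriction on its length, $\rank\Hc(g)\le(d/c)\norm{y}_2^2$.
\end{theorem}
\begin{proof}
The last statement follows from the first and $\rank\Hc(g)\le pd$. For the first, we may assume $g\ne0$, so that $s:=\norm{y}_2\ge1$. We take $c\le c_0/53$ and decrease it below.

The vector $y$ is a subgradient on the whole ray $\{tg:t\ge0\}$. We will follow this ray by pairs of low order, with an error that stays bounded as $t$ grows. Division by $t$ then removes the error.

\emph{Step 1: following the ray.} Let $t_j:=js/\norm{g}_2$. We claim that for each $j\ge0$ there are pairs $x^{(j)}$ and $\xi^{(j)}$ with
\begin{equation}\label{induction}
\xi^{(j)}\in\partial N_\infty(x^{(j)}),\qquad
\lVert\xi^{(j)}\rVert_2\le2s,\qquad
\lVert\Phi x^{(j)}-t_jg\rVert_2\le s .
\end{equation}
For $j=0$, both are zero. Suppose that $x,\xi$ satisfy (\ref{induction}) for $j$, and put
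\[
e:=t_{j+1}g+y-\Phi x,\qquad\text{so that }\norm{e}_2\le3s .
\]
Let $x'$ be the minimizer of $N_\infty(x')+\frac12\norm{x'-x-\Psi e}_2^2$ over all pairs. Then
\[
\xi':=x+\Psi e-x'\in\partial N_\infty(x').
\]

We first derive crude bounds. By (\ref{mono}), both $\norm{x'-x}_2$ and $\norm{\xi'-\xi}_2$ are at most $\norm{\Psi e-\xi}_2\le5s$. Hence $\norm{\xi'}_2\le7s$, and Lemma~\ref{lem:op} gives $K(x)\le4s^2$ and $K(x')\le49s^2$. The poles of a difference of two systems are among the poles of the two, counted with multiplicity, so $K(x-x')\le53s^2\le c_0p$. Since $Q\Psi e=\Psi e$, (\ref{tail}) gives
\begin{equation}\label{xitail}
\norm{\xi'-Q\xi'}_2=\norm{(I-Q)(x-x')}_2\le\frac{Cs^3}{p}\le\frac{Cs^2}{\sqrt p}.
\end{equation}
Lemma~\ref{lem:glue}, with $b=7s$, now provides $y'\in\partial N(\Phi x')$ with $\norm{y'-\Phi\xi'}_2\le Cs^2/\sqrt p$.

We next improve the crude bounds by comparing $y'$ with $y$. By construction, $\Phi x'+\Phi\xi'=t_{j+1}g+y$. Applying (\ref{mono}) to the finite norm $N$, we get
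\[
\norm{\Phi x'-t_{j+1}g}_2^2+\norm{y'-y}_2^2\le\norm{y'-\Phi\xi'}_2^2\le\left(C\sqrt c\,s\right)^2 .
\]
Thus $\norm{\Phi x'-t_{j+1}g}_2\le C\sqrt c\,s$ and $\norm{\Phi\xi'}_2\le(1+C\sqrt c)s$. By (\ref{iso}) and (\ref{xitail}), also $\norm{\xi'}_2\le(1+C\sqrt c)s$. The constants do not depend on $j$. If $C\sqrt c\le1$, then $x',\xi'$ satisfy (\ref{induction}) for $j+1$.

\emph{Step 2: passing to the limit.} The pairs $\tilde x^{(j)}:=x^{(j)}/t_j$ satisfy $\Phi\tilde x^{(j)}\to g$ and $K(\tilde x^{(j)})\le4s^2$. They are bounded by (\ref{tail}), and their tails are uniformly small by Lemma~\ref{lem:decay}. Along a subsequence, therefore, $\tilde x^{(j)}\to x$ in norm and $\xi^{(j)}\to\xi$ weakly, where $\Phi x=g$ and $\norm{\xi}_2\le2s$.

By homogeneity, $\xi^{(j)}\in\partial N_\infty(\tilde x^{(j)})$. The subgradient inequality passes to the limit by lower semicontinuity, so $\xi\in\partial N_\infty(x)$. By Lemma~\ref{lem:op}, $x$ is a pair of stable systems with $K(x)\le4s^2$.

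\emph{Step 3: the constant one.} Lemma~\ref{lem:trunc} now applies to $g=\Phi x$ itself. Part (i) gives $\rank\Hc(g)=r(x)$. Part (iii) gives, for small enough $c$,
\[
s^2\ge K(x)-2C\kappa(x)\sqrt{K(x)/p}\ \ge\ K(x)-4C\sqrt c\,\kappa(x)\ \ge\ r(x)+\tfrac12\kappa(x).
\]
The right-hand side equals $\sum_j(1-|a_j|^2)^{-1}$.
\end{proof}

\begin{remark}
The theorem does not involve the fit criterion. If $g$ is a local minimizer of $F(g)+tN(g)$ with $F$ differentiable and $t>0$, it applies to $y=-\nabla F(g)/t$. For least squares identification, $F(g)=\frac12\norm{\mathcal Ag-z}_2^2$, we have $\norm{y}_2\le\norm{\mathcal A}\norm{z}_2/t$ for arbitrary inputs and noise.
\end{remark}

\section{Model order reduction}

\subsection{Bound on the order along the path}

Combining Lemma~\ref{lem:slope} and Theorem~\ref{thm:main} gives the bound announced in (\ref{headline}).

\begin{theorem}\label{thm:path}
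Suppose that $s(\lambda^\star)^2\le cp$. Then for every $\lambda\in[\lambda^\star,\norm{g_o}_2)$ we have $g_\lambda=\Phi x$, where $x$ is a pair of stable systems whose poles satisfy
\[
\rank\Hc(g_\lambda)\le\sum_j\frac1{1-|a_j|^2}\le s(\lambda)^2\le s(\lambda^\star)^2 .
\]
Without any assumption on $p$, $g_o$ or $\lambda$,
\begin{equation}\label{apriori}
\rank\Hc(g_\lambda)\le\frac dc\,s(\lambda)^2
\qquad\text{and}\qquad
s(\lambda)\le\frac{\norm{\Hc(g_o)}_*-J(\lambda)}{\lambda}.
\end{equation}
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:main} to $y_\lambda$. Since $J$ is convex, $s$ is nonincreasing and $\lambda s(\lambda)\le J(0)-J(\lambda)$.
\end{proof}

\begin{remark}
By (\ref{ylambda}), the slope costs one inner product once $g_{\lambda^\star}$ is known. Each grid point of the algorithms in \cite{BRW15} thus bounds the exact order on the entire remaining path.
\end{remark}

\subsection{Comparison with other models}

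The number $K_b$ in (\ref{K}) counts the states of a model, with larger weights for states that decay slowly. If $\norm{A_b}\le\rho<1$, then $r\le K_b\le r(1+\rho^2)/(1-\rho^2)$. The heuristic competes with every stable model in this measure:

\begin{theorem}\label{thm:oracle}
Let $x$ be any stable system whose first $n$ terms $h$ satisfy $\norm{g_o-h}_2\le\mu<\lambda$, and put
\[
R:=\frac{K_b(x)}{1-\mu^2/\lambda^2}.
\]
Then $\rank\Hc(g_\lambda)\le CdR$. There is an absolute constant $c'>0$ such that, if $R\le c'p$, then $s(\lambda)^2\le cp$ and
\[
\rank\Hc(g_\lambda)\le s(\lambda)^2\le\left(1+C\sqrt{R/p}\right)R .
\]
\end{theorem}
\begin{proof}
The first statement follows from the second and $\rank\Hc(g_\lambda)\le pd$. Let $R\le c'p$ with $c'\le c_0$. Lemma~\ref{lem:trunc}(ii), for the pair $(x,0)$, gives $y_h\in\partial N(h)$ with
\[
\norm{y_h}_2\le\sqrt{K_b(x)}+CK_b(x)/\sqrt p .
\]
Put $\nu:=(g_o-g_\lambda)/\lambda$ and $e:=h-g_\lambda\ne0$. Monotonicity gives $s(\lambda)\ip{\nu}{e}\le\norm{y_h}_2\norm{e}_2$. On the other hand, $\norm{\lambda\nu-e}_2\le\mu$ gives
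\[
2\lambda\ip{\nu}{e}\ge\lambda^2-\mu^2+\norm{e}_2^2\ge2\norm{e}_2\sqrt{\lambda^2-\mu^2}.
\]
Hence $s(\lambda)^2\le\norm{y_h}_2^2/(1-\mu^2/\lambda^2)\le(1+C\sqrt{R/p})R$. For small $c'$ this is at most $cp$, and Theorem~\ref{thm:main} applies.
\end{proof}

\subsection{Stability of the reduced model}

Reversing $g_o$ reverses $g_\lambda$, so the part $x^-$ cannot be excluded in general. It vanishes exactly, however, when the data are small toward the end of the horizon.

\begin{theorem}\label{thm:stable}
There is an absolute constant $C_1$ with the following property. Let $s=s(\lambda)$, and suppose that
\[
p\ge C_1s^2\log\frac{2s\norm{g_o}_2}{\lambda}
\qquad\text{and}\qquad
\sum_{k\ge n/2}\norm{g_{o,k}}_F^2\le\left(\frac{\lambda}{4s}\right)^2 .
\]
Then $g_\lambda$ consists of the first $n$ terms of a stable system of order at most $s^2$, all of whose poles satisfy $|a_j|^2\le1-s^{-2}$.
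\end{theorem}
\begin{proof}
See Section~\ref{app:stable}.
\end{proof}

\begin{remark}
Let $g_o$ consist of the first $n$ terms of a fixed sequence in $\ell^2$, and fix $\lambda$. Choose a finitely supported $h$ within $\lambda/2$ of that sequence. Convexity of $J$ gives $s(\lambda)\le2J(\lambda/2)/\lambda\le2N_\infty(h)/\lambda$ for all $p$ and $q$. Both hypotheses therefore hold for all large $p$. For every $H_2$ system, rational or not, (\ref{problem}) then returns a stable model whose order and stability margin are bounded independently of the horizon.
\end{remark}

\section{Sharpness of the results}

In this section the sequences are scalar and $p=q$, as in \cite{BRW15}.

\subsection{The worst-case order}

\begin{theorem}\label{thm:sharp}
Let $1\le r\le p$.
\begin{enumerate}
\item[(i)] There are instances of (\ref{problem}) with $\rank\Hc(g_\lambda)=r$ and $s(\lambda)^2$ arbitrarily close to $r$.
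\item[(ii)] There are instances with $\rank\Hc(g_\lambda)=r$ and $\norm{\Hc(g_o)}_*^2/\lambda^2\le101r$.
\end{enumerate}
Consequently, for $t\ge11$, the largest rank over all instances with $\norm{\Hc(g_o)}_*\le t\lambda$ lies between two absolute multiples of $\min\{p,t^2\}$.
\end{theorem}
\begin{proof}
Let $g^\epsilon_k:=\epsilon\sum_{j=1}^r(j\epsilon)^k$ with $\epsilon>0$. The matrix $\Hc(g^\epsilon)$ is positive semidefinite of rank $r$, and its range is spanned by the vectors $((j\epsilon)^i)_{i<p}$. Taking divided differences shows that the orthogonal projection $\Pi_\epsilon$ onto this range tends to $\diag(I_r,0)$ as $\epsilon\to0$.

Let $D$ be a diagonal contraction whose first $r$ diagonal entries equal one. Then
\[
y^\epsilon:=\Hc^*\bigl(\Pi_\epsilon+(I-\Pi_\epsilon)D(I-\Pi_\epsilon)\bigr)\in\partial N(g^\epsilon),
\qquad y^\epsilon\to\Hc^*(D).
\]
Take $g_o=g^\epsilon+y^\epsilon$ and $\lambda=\norm{y^\epsilon}_2$. The optimality conditions give $g_\lambda=g^\epsilon$ and $s(\lambda)=\lambda$. Moreover, $g_o\to\Hc^*(D)$ and $\lambda^2\to\norm{D}_F^2\ge r$. The choice $D=\diag(I_r,0)$ proves (i).

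For (ii), let $\phi^{(m)}_k:=(1-k/m)_+$. The matrix $\Gamma(\phi^{(m)})$ is an average, against the Fej\'er kernel, of the rank-one matrices $(e^{\mathrm i(i+j)\omega})_{i,j<m}$. Hence $N_\infty(\phi^{(m)})\le m$. The sequence $\phi:=2\phi^{(4r)}-\phi^{(2r)}$ takes values in $[0,1]$, equals one for $k\le2r$, and has $N_\infty(\phi)\le10r$. With $D_{ii}=\phi_{2i}$, the sequence $\Hc^*(D)$ is a truncation of
\[
\psi_k:=\tfrac12\bigl(1+(-1)^k\bigr)\phi_k .
\]
Modulation by $(-1)^k$ preserves $N_\infty$, so $N(\Hc^*(D))\le N_\infty(\psi)\le10r$. This proves (ii). The last statement follows from (\ref{apriori}) and from (ii) with $r=\min\{p,\lfloor t^2/101\rfloor\}$.
\end{proof}

\begin{remark}
The $k$th singular value of $\Gamma(\psi)$ is at most $10r/k$, and for scalar systems the Hankel norm dominates the $H_2$ norm. Optimal Hankel norm approximation \cite[Ch.~4]{Peller} therefore gives, for small $\epsilon$, a stable model of order at most $21\sqrt r$ within $\lambda/2$ of the data in (ii). The heuristic returns order $r$. Thus $K_b(x)$ cannot be replaced by a constant multiple of $r(x)$ in Theorem~\ref{thm:oracle}.
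\end{remark}

\subsection{The condition on the matrix size}\label{sec:finite}

The inequality $\rank\Hc(g)\le\norm{y}_2^2$ needs some condition on $p$. Let $p=4$ and $v=(1,3,3,1)^T/\sqrt{20}$. Then
\[
\norm{\Hc^*\left(I-\tfrac23vv^T\right)}_2^2=4-\frac43\cdot\frac{32}{20}+\frac49\cdot\frac{924}{400}=\frac{217}{75}<3 .
\]
Let $g_k=a_1^k+a_2^k+a_3^k$, with distinct real $a_j$ close to $-1$. Then $\Hc(g)$ is positive semidefinite of rank three, with a unit kernel vector $\tilde v$ close to $v$. By (\ref{subdiff}), $\Hc^*(I-\frac23\tilde v\tilde v^T)$ is a subgradient at $g$, and its squared length is less than three.

\section{Conclusion}

The squared slope of the regularization path bounds the exact order of the model returned by Hankel nuclear norm minimization, and it keeps the poles of that model away from the unit circle. The results hold for finite matrices and arbitrary data. In the scalar case they determine the worst-case order of the heuristic up to absolute constants.

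The constant $c$ produced by the proof is small, and we have not tried to optimize it. The bounds with leading constant one are therefore statements about long horizons. It remains open what the best value of $c$ is, and whether the factor $d$ in (\ref{apriori}) is needed for short horizons.

\section{Appendix}

For a sequence $a$ of vectors or matrices, $T_a:=(a_{i-j})_{i,j\ge0}$ denotes the lower triangular block Toeplitz matrix, and $a(z):=\sum_ka_kz^k$. If $a$ is a sequence of vectors, the columns of $T_a$ are $S^ma$, $m\ge0$.

\subsection{Proof of Lemma \ref{lem:op}}\label{app:op}

Assume for now only that $N_\infty(x)<\infty$, and write $\Gamma:=\Gamma(x)=\sum_k\sigma_ku_kv_k^T$ with $\sigma_k>0$.

\emph{The singular vectors are summable.} The diagonal and the superdiagonal of a trace class matrix are summable. Applying this to each scalar entry of $x$ gives $x\in\ell^1$. The vector $e=(u_k,v_k)$ is an eigenvector, with eigenvalue $\sigma_k$, of the Hankel operator of the sequence $\left(\begin{smallmatrix}0&x\\x^T&0\end{smallmatrix}\right)$. Split this operator as $\Gamma_1+\Gamma_2$, where $\Gamma_1$ has finitely many nonzero entries and $\Gamma_2$ has norm less than $\sigma_k$ on both $\ell^1$ and $\ell^2$. The Neumann series for $e=(\sigma_k-\Gamma_2)^{-1}\Gamma_1e$ converges in $\ell^1$. Hence $u_k,v_k\in\ell^1$, and $T_{u_k}$ and $T_{v_k}$ are bounded.

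\emph{A positivity identity.} Let $h_k:=\Gamma^*(u_kv_k^T)$. In the sum $(h_k)_{i+j}=\sum_lu_{k,l}v_{k,i+j-l}^T$, separate the terms with $l\le i$ from those with $l\ge i$. This gives, entry by entry,
\[
\Gamma(h_k)=\sum_{m\ge0}\left[(S^mu_k)\bigl((S^T)^mv_k\bigr)^T+\bigl((S^T)^mu_k\bigr)(S^mv_k)^T\right]-u_kv_k^T .
\]
The Hankel structure gives $\sigma_k(S^T)^mu_k=\Gamma S^mv_k$ and $\sigma_k(S^T)^mv_k=\Gamma^TS^mu_k$. Therefore
\begin{equation}\label{product}
\Gamma(h_k)=\frac1{\sigma_k}\left(T_{u_k}T_{u_k}^T\Gamma+\Gamma T_{v_k}T_{v_k}^T\right)-u_kv_k^T ,
\end{equation}
which is trace class. Since $\ip{h_j}{h_k}=u_j^T\Gamma(h_k)v_j$, we obtain
\begin{equation}\label{gram}
G_{jk}:=\ip{h_j}{h_k}=\delta_{jk}+\frac{\sigma_j}{\sigma_k}\sum_{m\ge1}\left(\ip{S^mu_k}{u_j}^2+\ip{S^mv_k}{v_j}^2\right)\ \ge\ \delta_{jk}.
\end{equation}

\emph{Part (i).} By (\ref{bal}), equation (\ref{gram}) reads
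\[
G_{jk}=\delta_{jk}+\sum_{m\ge1}\left[(A_b^m)_{kj}^2+(A_b^m)_{jk}^2\right].
\]
Summing over $j$ and $k$ gives $\norm{f(x)}_2^2=K_b(x)$. Schur's inequality $\norm{A_b^m}_F^2\ge\sum_j|a_j|^{2m}$ gives $K_b(x)\ge K(x)$. The form of $\Gamma(f(x))$ follows by summing (\ref{product}) over $k$.

\emph{Part (ii).} The hypothesis means that $\ip{\xi}{h}\le N_\infty(h)$ for all $h$, with equality for $h=x$. By the Hahn--Banach theorem, the functional $\Gamma(h)\mapsto\ip{\xi}{h}$ extends to the trace class with norm at most one. Hence there is a contraction $Z$ such that
\[
\ip{\xi}{h}=\Tr Z^T\Gamma(h)\quad\text{whenever }N_\infty(h)<\infty .
\]
Finitely supported $h$ give $\xi=\Gamma^*(Z)$. Equality at $x$ forces $Zv_j=u_j$ and $Z^Tu_j=v_j$ for all $j$. Inserting these relations in (\ref{product}) gives
\[
\ip{\xi}{h_k}=\sum_j\frac{\sigma_j}{\sigma_k}\left(\norm{T_{u_k}^Tu_j}_2^2+\norm{T_{v_k}^Tv_j}_2^2\right)-1=\sum_jG_{jk}.
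\]
For any finite $m\le\rank\Gamma$, let $f_m:=h_1+\cdots+h_m$. By (\ref{gram}),
\[
\ip{\xi}{f_m}\ge\sum_{j,k\le m}G_{jk}=\norm{f_m}_2^2\ge m .
\]
Thus $m\le\norm{\xi}_2^2$, and the rank is finite. For $m=r(x)$ the first inequality is an equality, so $\xi-f(x)$ is orthogonal to $f(x)$. Finally, $W:=Z-UV^T=(I-UU^T)Z(I-VV^T)$ has the stated properties. \qed

\subsection{Proof of Lemma \ref{lem:decay}}\label{app:decay}

We prove the two matrix bounds for any complex contraction $A$ with eigenvalues $1>|a_1|\ge|a_2|\ge\cdots$, where $K$ and $\kappa$ are computed from these eigenvalues. The reduction to a Blaschke product is classical; see \cite{PY}.

If $\alpha=0$, then $A^m=0$. Otherwise let $B(z)=\prod_j(z-a_j)/(1-\bar a_jz)=\sum_kB_kz^k$, so that $B(A)=0$. Von Neumann's inequality states that $\norm{\varphi(A)}\le\norm{\varphi}_\infty$ for $\varphi\in H^\infty$. Nehari's theorem states that the $L^\infty$ distance from a function to $H^\infty$ is the norm of the Hankel matrix of its negative Fourier coefficients \cite[Ch.~1]{Peller}. With $\rho:=\alpha^{-1/2}$, they give
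\[
\norm{A^m}\le\inf_{\varphi\in H^\infty}\norm{z^m-B\varphi}_\infty
=\norm{(B_{m+1+i+j})_{i,j\ge0}}\le\rho^{-m}\max_{|z|=\rho}|B(z)| .
\]
In the last step we have factored the contraction $\diag(\rho^{-i})$ out of both sides, which leaves a Hankel matrix of coefficients of $B(\rho z)$ multiplied by $\rho^{-m-1}$.

Write $|a_j|=e^{-\beta}$ and $\rho=e^t$, so that $t\le\beta/2$. The maximum modulus of the $j$th factor on $|z|=\rho$ is
\[
\frac{\rho-|a_j|}{1-|a_j|\rho}=\frac{\sinh((\beta+t)/2)}{\sinh((\beta-t)/2)} .
\]
Its logarithm vanishes at $t=0$. On $[0,\beta/2]$ the derivative of the logarithm is at most
\[
\coth(\beta/4)\le4\coth\beta=4\,\frac{1+|a_j|^2}{1-|a_j|^2}.
\]
A factor with $a_j=0$ has modulus $\rho\le\rho^4$. Hence $\max_{|z|=\rho}|B|\le\rho^{4K}$, and $\norm{A^m}\le\rho^{-m/2}=\alpha^{m/4}$.

By Schur triangularization, $A$ has an invariant subspace of codimension $k-1$ on which its eigenvalues are $a_k,a_{k+1},\ldots$. The bound just proved applies to this restriction, so the min--max principle gives $\sigma_k(A^m)\le|a_k|^{m/4}$. For $0\le w<1$ and $M\ge2$ we have $w^{M-2}(1-w)^2\le4/M^2$. Taking $w=|a_k|^2$ and $M=m/4$ yields
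\[
\norm{A^m}_F^2\le\sum_k|a_k|^{m/2}\le\frac{16}{m^2}\sum_k\left(\frac{2|a_k|^2}{1-|a_k|^2}\right)^2\le\frac{16\kappa^2}{m^2}.
\]
Finally, $x$ is the first block column of $\Gamma(x)$, so its columns lie in the range of $U$. Hence $\norm{(S^T)^mx}_2\le\norm{A_U^m}\norm{x}_2$. \qed

\subsection{Proof of Lemma \ref{lem:trunc}}\label{app:trunc}

The case $x=0$ is trivial. Let $\Gamma(x^\pm)=U_\pm\Sigma_\pm V_\pm^T$. Let $P_p$ keep the first $p$ block rows, and let $E_p$ reverse their order. Then
\[
H:=\Hc(\Phi x)=X\Sigma Y^T,\qquad
X:=\begin{bmatrix}P_pU_+&E_pP_pU_-\end{bmatrix},\quad
Y:=\begin{bmatrix}P_qV_+&E_qP_qV_-\end{bmatrix},
\]
where $\Sigma=\diag(\Sigma_+,\Sigma_-)$. By Lemma~\ref{lem:decay}, the block rows of $U_\pm$ and $V_\pm$ with index at least $L$ have Frobenius norm at most $\tau$. The first $L$ and the last $L$ block rows of $X$ are disjoint, and likewise for $Y$. Therefore
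\[
\norm{X^TX-I}_F\le3\tau,\qquad\norm{Y^TY-I}_F\le3\tau .
\]
By (\ref{tau}), $X$ and $Y$ have full column rank, which proves (i).

\emph{The polar factor.} We use a multiplicative perturbation bound of the kind proved by Li \cite{Li}, and include the argument. Let $G_1=(X^TX)^{1/2}$ and $G_2=(Y^TY)^{1/2}$. Let $B:=G_1\Sigma G_2=\sum_i\mu_i\varphi_i\psi_i^T$ be a singular value decomposition. From $BG_2^{-1}=G_1\Sigma$ and $B^TG_1^{-1}=G_2\Sigma$ we get, for the coordinate vectors $e_j$,
\[
\mu_i\left(\varphi_i^TG_1^{-1}-\psi_i^TG_2^{-1}\right)e_j+\sigma_j\left(\varphi_i^TG_1-\psi_i^TG_2\right)e_j=0 .
\]
Thus $(\psi_i-\varphi_i)^Te_j$ is a convex combination of the two numbers $\bigl(\varphi_i^T(G_1^{\pm1}-I)-\psi_i^T(G_2^{\pm1}-I)\bigr)e_j$. Summing squares over $i$ and $j$ gives
\[
\norm{\pol B-I}_F\le\sum_{l=1,2}\left(\norm{G_l-I}_F+\norm{G_l^{-1}-I}_F\right)\le14\tau .
\]
Since $\pol H=XG_1^{-1}(\pol B)G_2^{-1}Y^T$, it follows that
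\begin{equation}\label{polar}
\norm{\pol H-XY^T}_F\le C\tau,\qquad\norm{X^T(\pol H)Y-I}\le\tfrac12 .
\end{equation}

\emph{Part (ii).} Define $f^L$, $X^L$ and $Y^L$ like $f$, $X$ and $Y$, after setting the block rows of $U_\pm$ and $V_\pm$ with index at least $L$ to zero. Then
\[
Qf^L=f^L,\qquad\Phi f^L=\Hc^*\bigl(X^L(Y^L)^T\bigr),\qquad\norm{XY^T-X^L(Y^L)^T}_F\le C\tau .
\]
Fix a sign, and denote block rows by $U_i$ and $V_j$. The Cauchy--Schwarz inequality on each anti-diagonal bounds the squared norm of this component of $f-f^L$ by
\[
\sum_{\max(i,j)\ge L}(i+j+1)\norm{U_iV_j^T}_F^2\le\sum_{i\ge L}(2i+1)\left(\norm{U_i}_F^2+\norm{V_i}_F^2\right).
\]
By summation by parts and Lemma~\ref{lem:decay},
\[
\sum_{i\ge L}(2i+1)\norm{U_i}_F^2=(2L+1)\norm{A_U^L}_F^2+2\sum_{m>L}\norm{A_U^m}_F^2\le\frac{80\kappa^2}{L},
\]
and the same holds for $V$. Hence $\norm{f-f^L}_2\le C\kappa/\sqrt p$. Together with (\ref{adj}), (\ref{polar}) and $\sqrt p\,\tau\le C\kappa/\sqrt p$, this proves (ii).

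\emph{Part (iii).} Write $y=\Hc^*(\pol H+W)$ as in (\ref{subdiff}), so that $X^TW=0$ and $WY=0$. By Lemma~\ref{lem:op}(i), $\Hc(\Phi f)$ has the form $XM+M'Y^T$, and is therefore orthogonal to $W$. By (ii),
\[
\ip{y}{\Phi f}=\ip{\Hc^*(\pol H)}{\Phi f}\ge\norm{\Phi f}_2\left(\norm{\Phi f}_2-C\kappa/\sqrt p\right).
\]
So $\norm{y}_2\ge\norm{\Phi f}_2-C\kappa/\sqrt p$. The claim follows from (\ref{iso}), (ii) and $\norm{f}_2^2\ge K(x)$. \qed

\subsection{Proof of Lemma \ref{lem:glue}}\label{app:glue}

By Lemma~\ref{lem:op}, $K(x)\le b^2$. We may thus use the notation of Section~\ref{app:trunc}, with $\tau\le Cb^2/p$. The same lemma gives $\xi=f(x)+w$, where $w^\pm=\Gamma^*(W_\pm)$ and $\norm{w}_2\le b$. By Lemma~\ref{lem:trunc}(ii),
\begin{equation}\label{wtail}
\norm{w-Qw}_2\le\norm{\xi-Q\xi}_2+Cb^2/\sqrt p .
\end{equation}
We must replace $W_+$ and $W_-$ by a single finite matrix that is admissible in (\ref{subdiff}). In the first three steps we fix a sign and omit it.

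\emph{Step 1: removing the orthogonality constraints.} Let $A=A_U$ and let $C_0$ be the first block row of $U$. Then $U_i=C_0A^i$ and $A^TA+C_0^TC_0=I$. Complete these blocks to an orthogonal matrix $\left(\begin{smallmatrix}A&B_0\\C_0&D_0\end{smallmatrix}\right)$, and put
\[
\Theta(z):=D_0+zC_0(I-zA)^{-1}B_0 .
\]
This is the usual lossless completion. The orthogonality relations give $T_\Theta^TT_\Theta=I$ and $T_\Theta T_\Theta^T=I-UU^T$, and $\Theta$ is unitary on the unit circle. If the component of $x$ is zero, we take $\Theta=I$.

Both $\sum_{i\ge L}\norm{C_0A^i}_F^2$ and $\sum_{j\ge L}\norm{A^jB_0}_F^2$ equal $\norm{A^L}_F^2$. Writing $\Theta_{i+j+1}=(C_0A^i)(A^jB_0)$ with $i\in\{j,j+1\}$, we get
\begin{equation}\label{thetatail}
\sum_{k>2L}\norm{\Theta_k}\le2\tau^2 .
\end{equation}
Construct $\Omega$ from $V$ in the same way. Then $W=T_\Theta W_0T_\Omega^T$ with $\norm{W_0}\le1$, and $\zeta:=\Gamma^*(W_0)$ satisfies
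\[
w(z)=\Theta(z)\zeta(z)\Omega(z)^T .
\]
The function $\zeta$ is analytic in the disk, and $\Theta^{-1}$ and $\Omega^{-1}$ are bounded near the circle. Hence $\zeta\in\ell^2$ and $\norm{\zeta}_2=\norm{w}_2\le b$. On the circle, $\zeta=\Theta^*w\overline\Omega$, where both unitary factors contain only nonpositive powers of $z$. It follows that $\norm{\zeta-Q\zeta}_2\le\norm{w-Qw}_2$.

\emph{Step 2: a finite matrix with anti-diagonal sums $Q\zeta$.} Let
\[
(M_1)_{ij}:=\left(1-\frac{i+j}L\right)_+(W_0)_{ij}.
\]
This is an average of the contractions $(e^{\mathrm i(i+j)\omega}(W_0)_{ij})$ against the Fej\'er kernel, so $\norm{M_1}\le1$. The remaining anti-diagonal sums are $\min\{k/L,1\}(Q\zeta)_k$, and they vanish for $k>(n-1)/2$. Let $M_2$ distribute each of them evenly over the $k$th anti-diagonal of the rectangle $i<p-3L$, $j<q-3L$. For $k\le(n-1)/2$, the number of blocks on that anti-diagonal is
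\[
\min\{k+1,\ p-3L,\ n-6L-k\}\ge\min\{k+1,L\}.
\]
Thus $\norm{M_2}_F^2\le b^2/L$ and $\Gamma^*(M_1+M_2)=Q\zeta$.

\emph{Step 3: restoring the constraints approximately.} Let $\tilde\Theta$ and $\tilde\Omega$ be the Taylor polynomials of $\Theta$ and $\Omega$ of degree $2L$, and put
\[
M:=T_{\tilde\Theta}(M_1+M_2)T_{\tilde\Omega}^T,\qquad
\tilde w:=\Gamma^*(M)=\tilde\Theta\,(Q\zeta)\,\tilde\Omega^T .
\]
The matrix $M$ is supported in $i<p-L$, $j<q-L$, and its part coming from $M_1$ is supported in $i,j<3L$. By (\ref{thetatail}),
\begin{equation}\label{wtilde}
\norm{\tilde w-w}_2\le\norm{w-Qw}_2+C\tau^2b .
\end{equation}
Also $U^TT_{\tilde\Theta}=-U^TT_{\Theta-\tilde\Theta}$, and the first $L$ block rows of $T_{\Theta-\tilde\Theta}$ vanish. Hence $\norm{U^TM}_F\le C\tau$, and similarly $\norm{MV}_F\le C\tau$.

\emph{Step 4: joining the two ends.} Regard the matrices $M_\pm$ from Step 3 as $p\times q$ block matrices, and let $\hat M:=M_++E_pM_-E_q$. Then $\Hc^*(\hat M)=\Phi\tilde w$. Since $6L\le p$, the two parts coming from $M_1$ occupy disjoint rows and disjoint columns. Therefore
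\[
\lVert\hat M\rVert\le\gamma:=(1+2\tau^2)^2\left(1+2b/\sqrt L\right)\le1+Cb/\sqrt p .
\]
The last $L$ block rows and columns of $M_\pm$ vanish, so each of these matrices meets only the tails of the singular vectors belonging to the other end. Together with Step 3, this gives $\lVert X^T\hat M\rVert_F+\lVert\hat MY\rVert_F\le C\tau$.

Let $\hat W$ be obtained by projecting the columns of $\hat M$ onto the orthogonal complement of the range of $X$, and its rows onto that of $Y$. Then $\lVert\hat W\rVert\le\gamma$ and $\lVert\hat W-\hat M\rVert_F\le C\tau$. By (\ref{subdiff}),
\[
y:=\Hc^*\bigl(\pol H+\hat W/\gamma\bigr)\in\partial N(\Phi x),
\]
and
\[
y-\Phi\xi=\bigl(\Hc^*(\pol H)-\Phi f(x)\bigr)+\frac1\gamma\Hc^*(\hat W-\hat M)+\frac1\gamma\Phi(\tilde w-w)-\Bigl(1-\frac1\gamma\Bigr)\Phi w .
\]
The first, second and fourth terms have norm at most $Cb^2/\sqrt p$, by Lemma~\ref{lem:trunc}(ii), by (\ref{adj}) and by the bound on $\gamma$, respectively. The third term is bounded by (\ref{wtilde}) and (\ref{wtail}). \qed

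\subsection{Proof of Theorem \ref{thm:stable}}\label{app:stable}

Since $s\norm{g_o}_2/\lambda>1$, the first hypothesis implies $s^2\le cp$ when $C_1$ is large. By Theorem~\ref{thm:main}, $g_\lambda=\Phi x$ with $r(x)\le s^2$, $K(x)\le2s^2$ and $|a_j|^2\le1-s^{-2}$. It remains to show that $x^-=0$.

Lemma~\ref{lem:decay} gives $\norm{(S^T)^Lx^\pm}_2\le\epsilon\norm{x^\pm}_2$, where
\[
\epsilon:=e^{-L/(8s^2)}<\frac{\lambda}{20s\norm{g_o}_2}
\]
for large $C_1$. From $\ip{g_o-g_\lambda}{g_\lambda}>0$ and (\ref{tail}) we get $\norm{x}_2\le2\norm{g_\lambda}_2\le2\norm{g_o}_2$.

Let $g^+:=\Phi(x^+,0)$ and $g^-:=\Phi(0,x^-)$. In the notation of Section~\ref{app:trunc}, $\Hc(g^-)=X\diag(0,\Sigma_-)Y^T$. This matrix is orthogonal to every $W$ in (\ref{subdiff}), so (\ref{polar}) gives
\[
\ip{y_\lambda}{g^-}\ge\tfrac12\Tr\Sigma_-\ge\tfrac12\norm{x^-}_2 .
\]
By (\ref{ylambda}),
\[
\frac{\lambda}{2s}\norm{x^-}_2\le\ip{g_o-g^+-g^-}{g^-}\le\ip{g_o-g^+}{g^-}.
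\]
On the last $L$ indices, $g_o-g^+$ has norm at most $\lambda/(4s)+2\epsilon\norm{g_o}_2$. On the other indices it has norm at most $3\norm{g_o}_2$, while $g^-$ has norm at most $\epsilon\norm{x^-}_2$. Hence
\[
\frac{\lambda}{2s}\norm{x^-}_2\le\left(\frac{\lambda}{4s}+5\epsilon\norm{g_o}_2\right)\norm{x^-}_2 ,
\]
and the bound on $\epsilon$ forces $x^-=0$. \qed

\end{document}
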